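\documentclass[final,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\Real}{\mathbb{R}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}\xspace}
\newcommand{\MAPFR}{MAPF$_R$\xspace}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\interior}{\operatorname{int}}

\begin{document}

\begin{frontmatter}

\title{The Limits of Conflict-Based Search in Continuous Time:\\ A Dichotomy for Translation-Invariant Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact solvers for Continuous-time Multi-Agent Path Finding (\MAPFR) assume that every conflict involves two agents, which excludes effects such as the summed downwash of several drones.
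We show that this assumption marks the exact limit of conflict-based search within a broad class of models: identical convex agents that do not rotate, with additional conflicts that are open, semialgebraic, translation invariant, and of finite range.
If every conflict contains a two-agent collision, then a conflict-based search is exact and solution complete.
\emph{Every} other model in the class has a solvable instance whose minimum sum-of-costs cannot be certified by any search that branches soundly on single-agent constraints and bounds nodes by individually optimal plans.
Certifying it to within $\varepsilon$ can require $(\Omega(m/\varepsilon))^m$ nodes for $O(m)$ agents.
In each such model, moreover, optimal planning with semialgebraic motions and a polynomial horizon is complete for the existential theory of the reals.
The proofs rest on a universality lemma, which turns any conflict that is not pairwise into prescribed linear and quadratic relations among the departure times of three agents.
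\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Introduction}

Warehouse robots, airport vehicles, and drone fleets must reach their destinations without interfering with one another.
\emph{Multi-Agent Path Finding} (MAPF) models this task as routing agents on a graph~\cite{Stern}.
Its classical version uses discrete time and is NP-hard to solve optimally~\cite{YuLaValle}.
The best-known exact method, \emph{Conflict-Based Search} (CBS)~\cite{CBS}, avoids planning in the joint state space.
It plans each agent alone and, when plans conflict, splits the problem into subproblems that constrain individual agents.

The continuous-time problem \MAPFR, in which agents have volume and may depart at any real time, was addressed by \emph{Continuous-time CBS} (CCBS)~\cite{CCBS}.
Carrying the guarantees of CBS over to this setting proved difficult.
Li et al.~\cite{Revisit} found that CCBS can either fail to terminate or lose optimal solutions, depending on its branching rule.
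Combrink, Roselli, and Fabian~\cite{OCCBS} then gave sufficient conditions for the correctness of CCBS-like algorithms, and a solver, OC-CBS, that meets them under finite-precision arithmetic.
They later extended it to heterogeneous fleets and anytime search~\cite{AOCCBS}.

Both works treat conflicts abstractly, so that aerodynamic interference can be modeled alongside collisions.
Both also keep one restriction: a conflict must depend on exactly two agents.
Their example of what this leaves out is a drone that withstands the downwash of either of two neighbors, but not of both.
In discrete time the restriction is harmless, since a conflict among $k$ agents is resolved by a branching with $k$ children.
One might therefore expect that continuous time only needs a suitable $k$-way branching rule, at least for well-behaved interactions.

This work shows that no such rule exists, and that the same holds for every interaction in a broad class.
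We consider identical convex agents that do not rotate.
Besides collisions, a model may declare further conflicts among groups of agents, provided that these are open, semialgebraic, translation invariant, and of finite range.
We call the model \emph{pairwise} if every conflict contains a collision.
A \emph{CCBS-like search} is any search that branches on single-agent constraints without losing solutions and bounds each node by individually optimal plans.
For the sum-of-costs objective and semialgebraic motion functions, our main result is the following dichotomy.
\begin{quote}
\emph{A model in this class admits an exact and solution complete CCBS-like search if and only if it is pairwise.}
\end{quote}
The positive half is essentially the result of~\cite{OCCBS}; we include a short proof in exact arithmetic so that both halves concern the same setting.
Our contribution is the other half.
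For every model in the class that is not pairwise, let $k$ be the number of agents in its smallest collision-free conflict. We prove three statements.
\begin{enumerate}
\item There is a solvable $k$-agent instance with piecewise linear motions on which no CCBS-like search terminates, even if it is handed an optimal solution (Theorem~\ref{thm:nontermination}).
\item There are instances with $km$ agents on which such a search needs $(\Omega(m/\varepsilon))^m$ nodes to bring its lower bound within $\varepsilon$ of the optimum (Theorem~\ref{thm:tolerance}).
This is exponential in the number of bits of precision.
\item With a polynomial horizon, deciding whether a given sum-of-costs or makespan is achievable is \ER-complete, that is, as hard as solving arbitrary polynomial systems over the reals (Theorem~\ref{thm:complexity}).
This statement concerns all algorithms.
\end{enumerate}
No assumption is made on the size, smoothness, or monotonicity of the additional conflicts.

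Section~\ref{sec:Background} defines the problem and the class of searches, and discusses earlier work.
Section~\ref{sec:Preliminaries} gives a requirement for termination.
Pairwise models are analyzed in Section~\ref{sec:Pairwise} and all others in Section~\ref{sec:Higher}.
Section~\ref{sec:Example} presents a three-agent counterexample with straight edges, which can be checked by hand, and Section~\ref{sec:Conclusions} concludes.

\section{Background}
\label{sec:Background}

This section recalls \MAPFR and extends its notion of conflict to more than two agents.
Throughout, a set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities with rational (equivalently, real algebraic) coefficients.
A function is semialgebraic if its graph is.

\subsection{Problem Formulation}
\label{sec:Formulation}

We follow~\cite{CCBS,OCCBS}, in any fixed dimension $d\geq2$.
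An instance has a finite directed graph with vertices at rational points of $\Real^d$, a start and a goal vertex for each of $n$ agents, and finitely many \emph{move actions}.
A move action has a positive duration and a continuous \emph{motion function}, which takes an agent from one end of an edge to the other in that time.
We assume that motion functions are semialgebraic.
An agent may wait at a vertex for any length of time, but cannot interrupt a move.

A \emph{trajectory} is a sequence of move actions leading an agent from its start to its goal.
A \emph{plan} is a trajectory together with a departure time for each move.
The first departure is at time $0$ or later, and no move begins before the previous one ends.
The \emph{duration} of a plan is the time of its last arrival, after which the agent stays at its goal.
A \emph{solution} consists of one plan per agent such that the agents are never in conflict.
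Its \emph{sum-of-costs} (SOC) is the sum of the durations, and its \emph{makespan} is their maximum.
The objective is SOC unless stated otherwise, and $\sigma^*$ denotes its optimal value.

\subsection{Conflict Models}

Two translates of the same convex body overlap exactly when their relative position lies in the open unit ball of a certain norm.
We describe collisions in this way.

\begin{definition}[Conflict model]
\label{def:model}
A conflict model consists of a semialgebraic norm $\|\cdot\|$ on $\Real^d$ and finitely many open semialgebraic sets $U\subseteq(\Real^d)^{k_U}$ with $k_U\geq3$, each satisfying two assumptions.
\begin{itemize}
\item \textbf{Translation invariance}: adding the same vector to all points of a tuple in $U$ gives a tuple in $U$.
\item \textbf{Finite range}: the tuples in $U$ have bounded diameter.
\end{itemize}
A configuration $(p_1,\dots,p_n)$ contains a \emph{collision} if $\|p_i-p_j\|<1$ for some $i\neq j$.
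It is \emph{in conflict} if it contains a collision, or if the positions of some $k_U$ distinct agents, in some order, form a tuple in one of the sets $U$.
\end{definition}

We fix an integer $\rho$ such that the agents in any collision or any such tuple are at Euclidean distance less than $\rho$ from each other.

\begin{definition}[Pairwise and higher-order models]
A conflict model is \emph{pairwise} if every configuration in conflict contains a collision.
Otherwise it is \emph{higher-order}, and its \emph{order} $k\geq3$ is the least number of agents in a collision-free configuration that is in conflict.
\end{definition}

For example, let $f\geq0$ be a continuous semialgebraic function with bounded support, where $f(v)$ is the disturbance caused by a neighbor at relative position $v$.
Suppose that $f(v)\leq1$ when $\|v\|\geq1$, and declare a conflict when $\sum_{j\neq i}f(p_j-p_i)>1$ for some $i$.
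Only boundedly many neighbors can contribute without colliding, so this is a conflict model.
It is higher-order as soon as one collision-free configuration overloads an agent.

\subsection{Algorithmic Guarantees}

As in~\cite{OCCBS}, an algorithm is \emph{exact} if it returns only optimal solutions, and \emph{solution complete} if it terminates with a solution on every solvable instance.
The next definition keeps only those features of CCBS on which its optimality argument relies.

\begin{definition}[CCBS-like search]
\label{def:search}
A \emph{node} is a product $N=X_1\times\dots\times X_n$, where $X_i$ is any set of plans for agent $i$.
Its \emph{bound} is
\[
\LB(N)=\sum_{i=1}^n\ \inf\{\text{duration of }\pi \mid \pi\in X_i\}.
\]
A CCBS-like search maintains a \emph{frontier} of nodes, initially the single node containing all joint plans.
In each step it replaces one frontier node by finitely many nodes that together contain every solution in the replaced node.
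It may terminate only by returning a solution whose SOC is at most the bound of every frontier node.
\end{definition}

The condition on a step is the soundness of branching rules from~\cite{OCCBS}, with any finite number of children.
Every solution remains in some frontier node, so every CCBS-like search is exact.
The definition covers OC-CBS, positive and negative constraints, and constraints on several agents in the same child.
It also covers incumbents found by other means, with pruned nodes regarded as remaining on the frontier.
The branching rule may inspect the whole instance and need not be computable.
The definition does not cover unsound rules, merging agents, or adding a high-level heuristic to the bound.

\subsection{Earlier Work on the Pairwise Assumption}

The closest earlier results are due to Ghrist, O'Kane, and LaValle~\cite{GOL,GL}, who study robots that may stop anywhere on their roadmaps.
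They prove a finite bound on the number of Pareto-optimal coordinations when obstacles are defined by pairs of robots, and observe that continua of optima are possible for other obstacles.
Jung and Ghrist~\cite{JungGhrist} obtain continua from acceleration bounds.
The link between pairwise obstacles and finite Pareto sets is thus theirs.
For \MAPFR, we show that a continuum is unavoidable in \emph{every} higher-order model, and we derive its consequences for search and complexity.

In robotics, downwash is often approximated by a pairwise ellipsoid~\cite{Preiss}, which Definition~\ref{def:model} allows as the unit ball.
Aggregated interactions have been used in planners that do not claim an exact optimum in finite time~\cite{NeuralSwarm,dbECBS}.
On the complexity side, solvability for large agents that move one at a time is PSPACE-complete~\cite{Zhang}.
That result allows an unbounded horizon.
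The hardness shown here arises with a single move per agent, where only the departure times remain to be chosen.

\section{Preliminaries}
\label{sec:Preliminaries}

We first isolate the property of an instance that defeats every CCBS-like search.
We then list the facts about semialgebraic sets used to construct such instances.

\subsection{A Requirement for Termination}

If a node contains two solutions, it also contains the joint plan that gives each agent the shorter of its two plans.
That joint plan may be in conflict, but it still lowers the bound.
The following lemma uses this observation in the manner of a fooling-set argument in communication complexity~\cite{KN}.

\begin{lemma}[Trade-offs prevent termination]
\label{lem:tradeoff}
Let $\Pi^*$ be an optimal solution.
Suppose there are solutions $\Pi^1,\Pi^2,\dots$ whose vectors of durations converge to that of $\Pi^*$, and that in each $\Pi^l$ some agent has a strictly shorter plan than in $\Pi^*$.
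Then no CCBS-like search terminates.
\end{lemma}

\begin{proof}
After finitely many steps the frontier is finite and contains all solutions.
Some frontier node $N$ therefore contains infinitely many of the $\Pi^l$.
By convergence, each agent's term in $\LB(N)$ is at most its duration in $\Pi^*$.
By the last hypothesis, at least one term is strictly smaller.
Hence $\LB(N)<\sigma^*$, and no solution may be returned.
\end{proof}

\subsection{Semialgebraic Sets}

We use the following standard facts~\cite{BCR}.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and quantifiers can be eliminated effectively.
A semialgebraic set has finitely many connected components, each semialgebraic, and its points with algebraic coordinates are dense in it.
\item\label{S2} Finitely many semialgebraic subsets of $\Real^k$ admit a compatible \emph{stratification}.
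This is a finite partition of $\Real^k$ into connected smooth semialgebraic submanifolds, called strata, such that each given set is a union of strata, and the closure of a stratum is the union of that stratum and strata of lower dimension.
\item\label{S3} A semialgebraic set of dimension at most $k-2$ does not disconnect an open ball in $\Real^k$, and almost every affine $2$-plane meets it in finitely many points.
If its dimension is at most $k-3$, almost every such plane misses it.
\end{enumerate}
By~\ref{S2}, a small neighborhood of a point meets only the stratum of that point and strata of higher dimension.

\section{Analyzing Pairwise Conflicts}
\label{sec:Pairwise}

The termination proof for OC-CBS assumes that all relevant time intervals have length bounded away from zero~\cite{OCCBS}.
Our lower bounds are stated without this assumption, so we give a matching positive result.
The rule below is chosen for its short proof, not for practical speed.
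It relies on a description by difference constraints, as in temporal constraint networks~\cite{DMP}.

\begin{lemma}[Collisions as difference inequalities]
\label{lem:difference}
Fix trajectories for two agents, with departure times denoted by $T_a,T_b,\dots$.
There are finitely many systems of strict inequalities $T_a-T_b<c$ such that two plans with these trajectories collide if and only if their departure times satisfy one of the systems.
The constants $c$ lie in a finite, computable set of algebraic numbers that depends only on the instance.
\end{lemma}

\begin{proof}
A collision persists for an open time interval.
It therefore also occurs at a time when neither agent is departing or arriving, and there are three cases.

If both agents are moving, the differences $T_a-T_b$ that cause a collision in the interior of the two moves form an open semialgebraic subset of $\Real$.
This is a finite union of open intervals, and each gives one system.

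Suppose one agent begins a move at $T_a$ and the other occupies a vertex during $[A,B]$.
The moving agent is too close to that vertex during finitely many intervals $(T_a+c_1,T_a+c_2)$.
Such an interval meets $[A,B]$ exactly when $T_a+c_1<B$ and $A<T_a+c_2$.

If the agents occupy two colliding vertices during $[A,B]$ and $[A',B']$, we use the system $A<B'$, $A'<B$.

Each endpoint of an occupancy is a departure time plus a constant.
We regard the first occupancy as starting at $-\infty$ and the last as ending at $+\infty$, and omit the resulting trivial inequalities.
Every listed system implies a collision, and every collision satisfies one of them.
\end{proof}

\begin{theorem}[Pairwise models]
\label{thm:pairwise}
Every pairwise conflict model admits a computable CCBS-like search that is exact and solution complete.
\end{theorem}

\begin{proof}
A node forbids finitely many trajectories.
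For each agent, each remaining trajectory, and each departure $T_a$ in it, the node imposes a lower bound $T_a\geq\lambda_a$.
Initially, $\lambda_a$ is the departure time without any waiting.
Whenever a bound is raised, later bounds in the same trajectory are raised as needed, so that the bounds themselves always form a plan.
Each agent's shortest plan is then found by listing trajectories in order of their duration without waiting.
Nodes that leave an agent without a plan are discarded.

The search selects a node of least bound and returns its shortest plans if they form a solution.
Otherwise two of these plans satisfy a system from Lemma~\ref{lem:difference}.
For each of the two agents, we create a child that forbids its current trajectory.
For each inequality $T_a-T_b<c$ in the system, we create a child that raises $\lambda_a$ to $\lambda_b+c$, which is a strict increase.
A solution in the node that uses both trajectories must violate one of the inequalities, and then $T_a\geq T_b+c\geq\lambda_b+c$.
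The branching is therefore sound.

Suppose the instance has a solution of cost $\theta$ but the search does not terminate.
Only nodes with bound at most $\theta$ are expanded, and by K\H{o}nig's lemma these include an infinite branch.
Finitely many trajectories have duration at most $\theta$.
The branch thus involves a finite number $\nu$ of variables $\lambda_a$, and raises them infinitely often.
Their values lie in a bounded interval $[0,\Lambda]$, since each raise starts from plans of duration at most $\theta$.

Every new value is the current value of another variable plus a constant from a finite set, which we take to include the move durations.
Trace a value back in this way to an initial value.
This gives a chronological chain of values, in which a repeated variable has strictly increased.
Any $\nu+1$ consecutive entries repeat a variable.
Its increase is a positive sum of at most $\nu$ constants, and hence is at least some fixed $\kappa>0$.
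Increases of the same variable in disjoint blocks add up, so the chain has at most $\nu\Lambda/\kappa$ disjoint blocks of $\nu+1$ entries.
Chains therefore have bounded length, and only finitely many values can occur.
This contradicts the infinitely many strict increases.
\end{proof}

The proof also applies to a capacity limit on a fixed bounded open semialgebraic region, if we create a forbidding child for every agent involved.
Indeed, several visits to the region overlap exactly when each begins before the others end, which is again a system of difference inequalities.
Such a limit need not be pairwise, so translation invariance cannot be omitted from the results that follow.

\section{Higher-Order Conflicts}
\label{sec:Higher}

Fix a higher-order model of order $k$.
We know nothing about the shape of its conflicts, so most of the work lies in finding a place where they behave predictably.
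Section~\ref{sec:Lanes} puts $k$ agents on suitably chosen parallel lines.
Section~\ref{sec:FaceWedge} shows that the conflicts on these lines exhibit one of two local forms.
Section~\ref{sec:Gadgets} turns either form into a prescribed relation among three departure times.
The lower bounds follow in Sections~\ref{sec:Nontermination} and~\ref{sec:Complexity}, and Section~\ref{sec:Final} states the dichotomy.

\subsection{Parallel Lanes}
\label{sec:Lanes}

Call a configuration of $k$ agents \emph{spread} if all Euclidean distances exceed $2\rho$.
Call it \emph{free} if it can be joined to a spread configuration by a path in the interior of the set of conflict-free configurations.
The free configurations form an open set.
For a configuration $p$, a vector $w\in\Real^d$, and $y\in\Real^k$, write
\[
p+yw=(p_1+y_1w,\dots,p_k+y_kw).
\]
Thus $y_i$ is the position of agent $i$ along its \emph{lane} $p_i+\Real w$.
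Let $\one=(1,\dots,1)\in\Real^k$, and let $e_1,\dots,e_k$ be the unit vectors.

The next lemma finds a conflict that can be escaped without committing to the relative displacement of any particular pair of agents.

\begin{lemma}[Parallel lanes]
\label{lem:lanes}
There are a rational configuration $p$ in conflict, a rational vector $w\neq0$, and a compact connected set $C\subset\Real^k$ such that
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $p+yw$ is free for every $y\in C$, and
\item for every ordered pair $i\neq j$, some $y\in C$ has $y_i<y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a collision-free configuration $p^\circ$ of $k$ agents that is in conflict.
Conflicts are open, so after a slight expansion $\|p^\circ_i-p^\circ_j\|>1$ for all $i\neq j$.
Every norm on $\Real^d$ can be approximated by strictly convex norms that are smooth away from $0$.
Choose such a norm $\Gamma\leq\|\cdot\|$ with $\Gamma(p^\circ_i-p^\circ_j)>1$ for all $i\neq j$.
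Define
\[
E(p)=\sum_{i<j}\Gamma(p_i-p_j)^{-r},
\]
with $r>0$ so large that $E(p^\circ)<1$.

Let $K$ be the set of configurations in conflict with $E\leq E(p^\circ)$.
These are collision-free, so by minimality of $k$ their conflicts involve all $k$ agents.
By finite range, $K$ is bounded up to translation.
Hence $E$ attains its minimum $E^*$ over $\overline K$ at some configuration $q$.
The set $\{E<E^*\}$ is open, contains no conflict, and is preserved by scaling with any factor above $1$.
All its configurations are therefore free.

We construct $w$ and $C$ satisfying (ii) such that $E(q+yw)<E^*$ on $C$.
This suffices: by compactness the inequality survives small changes of $q$ and $w$, and $q$ is a limit of rational configurations in conflict.
Let $a_i\in\Real^d$ be the gradient of $E$ at $q$ with respect to agent $i$.
Translation invariance of $E$ gives $\sum_i a_i=0$.

\emph{Case 1: at least three $a_i$ are nonzero.}
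Choose $w$ so that $b=(\ip{a_i}{w})_{i}$ has at least three nonzero entries.
Then $b$ and $e_i-e_j$ are linearly independent for all $i\neq j$.
So there is $y^{ij}$ with $\ip{b}{y^{ij}}<0$ and $y^{ij}_i<y^{ij}_j$.
Since $b$ is the gradient of $y\mapsto E(q+yw)$ at $0$, we may take for $C$ a small positive multiple of the convex hull of the $y^{ij}$.

\emph{Case 2: after renumbering, $a_i=0$ for all $i\geq3$.}
Write $q_{ij}=q_i-q_j$ and $n_{ij}=\nabla\Gamma(q_{ij})$.
We have $\ip{n_{ij}}{q_{ij}}=\Gamma(q_{ij})$ and, by strict convexity,
\begin{equation}
\label{eq:dual}
|\ip{n_{ij}}{v}|\leq\Gamma(v),\quad\text{with equality only if $v$ is parallel to $q_{ij}$.}
\end{equation}
For a linear map $A$ on $\Real^d$, differentiating $E$ at $q$ in the direction $(Aq_i)_i$ gives
\[
-\ip{a_1}{Aq_{12}}=\sum_{i<j}c_{ij}\ip{n_{ij}}{Aq_{ij}},\qquad c_{ij}=r\,\Gamma(q_{ij})^{-r-1}>0 .
\]
The identity map and the map $v\mapsto\ip{n_{12}}{v}\,q_{12}/\Gamma(q_{12})$ both fix $q_{12}$, so they give the same left-hand side.
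Therefore
\[
\sum_{i<j}c_{ij}\,\Gamma(q_{ij})=\sum_{i<j}c_{ij}\,\ip{n_{12}}{q_{ij}}\,\frac{\ip{n_{ij}}{q_{12}}}{\Gamma(q_{12})}.
\]
By~\eqref{eq:dual}, each term on the right is at most the corresponding term on the left, and equality forces every $q_{ij}$ to be parallel to $q_{12}$.

Since $d\geq2$, there is $w\neq0$ with $\ip{n_{12}}{w}=0$.
For $s\neq0$, \eqref{eq:dual} gives
\[
\Gamma(q_{ij}+sw)>|\ip{n_{12}}{q_{ij}+sw}|=\Gamma(q_{ij}).
\]
Hence $E(q+yw)<E^*$ whenever $y$ is not a multiple of $\one$.
Take for $C$ the unit sphere of $\one^\perp$, which is connected because $k\geq3$.
\end{proof}

\subsection{Faces and Wedges}
\label{sec:FaceWedge}

With $p$, $w$, and $C$ from Lemma~\ref{lem:lanes}, let
\[
V=\{y\in\Real^k\mid p+yw\text{ is in conflict}\}.
\]
This set is open and semialgebraic, and it contains $0$.
Since the lanes are parallel, translation invariance gives $V+\Real\one=V$.
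Let $\Omega$ be the connected component of $\Real^k\setminus\overline V$ containing $C$.
Then $\Omega$ is also invariant along $\one$, and
\begin{equation}
\label{eq:boundary}
\partial\Omega\subseteq\overline V,\qquad V\cap\overline\Omega=\varnothing .
\end{equation}

We show that $\partial\Omega$ has either a smooth face that depends on three agents, or a corner where two pairwise faces meet.
The last step adapts the sweeping argument behind Tietze's theorem on locally convex sets~\cite{Valentine}.

\begin{lemma}[Face or wedge]
\label{lem:facewedge}
There are an algebraic point $z\in\partial\Omega$ and a neighborhood $B$ of $z$ for which one of the following holds.
\begin{description}
\item[Face.] There is a smooth semialgebraic function $\phi$ on $B$, with at least three nonzero partial derivatives at $z$, such that $V\cap B=\{\phi<0\}$ and $\Omega\cap B=\{\phi>0\}$.
\item[Wedge.] There are linearly independent functionals $\ell_1,\ell_2$, each of the form $y_i-y_j$, with the following properties. Let
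\[
W=\{y\mid\ell_1(y-z)\leq0,\ \ell_2(y-z)\leq0\},\qquad L=\{y\mid\ell_1(y-z)=\ell_2(y-z)=0\}.
\]
Then $B\setminus W\subseteq\Omega$, and every point of $(B\cap\partial W)\setminus L$ has a neighborhood in which $V$ coincides with $\interior W$.
\end{description}
\end{lemma}

\begin{proof}
\emph{Step 1: the faces of $\Omega$.}
Take any stratification compatible with $V$ and $\Omega$, and let $M\subseteq\partial\Omega$ be a stratum of dimension $k-1$.
Near any of its points, $M$ has two sides, each contained in an open stratum.
One side lies in $\Omega$.
By~\eqref{eq:boundary}, the other lies in $V$, and $M$ itself is disjoint from $V$.
If the normal of $M$ has three nonzero entries somewhere, it does so at an algebraic point, and we have a face.

Assume from now on that this happens for no $M$.
Normals are orthogonal to $\one$, so each is a multiple of some $e_i-e_j$.
Since $M$ is connected, it lies in a single hyperplane $y_i-y_j=c$.
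Every ball around a point of $\partial\Omega$ meets both $\Omega$ and $V$, and is therefore disconnected by $\partial\Omega$.
By~\ref{S3}, the strata of dimension $k-1$ are dense in $\partial\Omega$.
Thus $\partial\Omega$ lies in the union of a finite family $\mathcal H$ of hyperplanes $y_i-y_j=c$.
Each open cell of their arrangement is contained in $\Omega$ or disjoint from $\overline\Omega$.
Refine the stratification to be compatible with every member of $\mathcal H$.

\emph{Step 2: $\Omega$ is not convex.}
Otherwise $\overline\Omega$ is a convex polyhedron whose facets lie in members of $\mathcal H$.
Since $0\notin\overline\Omega$, one of its facet inequalities has the form $y_i-y_j\geq c$ with $c>0$.
This contradicts Lemma~\ref{lem:lanes}(ii), because $C\subseteq\Omega$.

\emph{Step 3: finding a corner.}
There are points $u_0,u_1,u_2$ such that the segments $[u_0,u_1]$ and $[u_0,u_2]$ lie in $\Omega$ but $[u_1,u_2]$ does not.
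If there were none, every polygonal path in $\Omega$ could be shortened to a segment, and $\Omega$ would be convex.
The segment $[u_1,u_2]$ meets $\partial\Omega\subseteq\overline V$, so after a small translation of all three points it meets $V$.
These conditions are now open.
By~\ref{S3}, we may assume that the plane $P$ through the three points misses all strata of dimension below $k-2$, and meets those of dimension $k-2$ in finitely many points.
We may also assume that $u_2-u_1$ is parallel to no member of $\mathcal H$.

Sweep the triangle from $u_0$ with segments parallel to $[u_1,u_2]$.
Let $S$ be the first segment not contained in $\Omega$, and let $z\in S\setminus\Omega$.
Then $z\in\partial\Omega$, and $z$ is not an endpoint of $S$.
Near $z$, the open half-plane $P^+$ of $P$ on the side of $S$ facing $u_0$ lies in $\Omega$.

At least two members of $\mathcal H$ pass through $z$.
If there were only one, both of its sides would meet $P^+$ and hence lie in $\Omega$ near $z$, contradicting~\eqref{eq:boundary}.
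The stratum of $z$ therefore has dimension exactly $k-2$.
All members of $\mathcal H$ through $z$ contain it, so they intersect in a flat $L$ of that dimension, in which the stratum is open.
Since $P$ meets the stratum in finitely many points, $P\cap L=\{z\}$.

A two-dimensional subspace contains at most three of the vectors $e_i-e_j$, up to sign.
So two or three hyperplanes pass through $z$, and they cut a small ball $B$ around $z$ into four or six sectors around $L$.
None of them is parallel to $S$.
The half-plane $P^+$ thus meets all sectors except one (of four) or two adjacent ones (of six), and the sectors it meets lie in $\Omega$.
By~\eqref{eq:boundary}, at least one sector does not lie in $\Omega$.
The closures of the sectors outside $\Omega$ therefore form, within $B$, a wedge $W$ as in the statement.
Walls between two sectors in $\Omega$ also lie in $\Omega$ by~\eqref{eq:boundary}, so $B\setminus W\subseteq\Omega$.

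For small $B$, every point of $(B\cap\partial W)\setminus L$ lies in a stratum of $\partial\Omega$ of dimension $k-1$.
The first paragraph of Step~1 then shows that $V$ coincides with $\interior W$ near that point.
Finally, we replace $z$ by a nearby algebraic point of $L$.
\end{proof}

\subsection{Timing Gadgets}
\label{sec:Gadgets}

We now let the agents pass through the point $z$ on prescribed motions, so that small delays decide whether a conflict occurs.

\begin{definition}[Gadget]
A gadget consists of rational numbers $T>0$ and $\delta\in(0,1]$, and continuous semialgebraic motions $\gamma_1,\dots,\gamma_k:\Real\to\Real^d$.
The motions are constant on $(-\infty,-T]$ and on $[T,\infty)$, where they form rational spread configurations.
Under \emph{delays} $x\in\Real^k$, agent $i$ is at $\gamma_i(t-x_i)$ at time $t$.
The gadget \emph{enforces} a condition on $x$ if, for all $x\in[-\delta,\delta]^k$, the agents are never in conflict exactly when the condition holds.
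\end{definition}

\begin{lemma}[Universality]
\label{lem:gadget}
Write $\xi_i=x_i-x_1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Some gadget with piecewise linear motions enforces $\xi_2\geq g(\xi_3)$, for a continuous, strictly decreasing function $g$ with $g(0)=0$.
\item For every rational polynomial $h$ with $h(0)=0$ and $h'(0)=-1$, some gadget enforces $\xi_2\geq h(\xi_3)$, and some gadget enforces $\xi_2\leq h(\xi_3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reversing time in a gadget replaces $x$ by $-x$.
This turns $\xi_2\leq h(\xi_3)$ into $\xi_2\geq-h(-\xi_3)$, and likewise with the inequalities exchanged.
The polynomials in (b) are closed under $h(\xi)\mapsto-h(-\xi)$.
It therefore suffices to obtain one of the two directions for all $h$.

Move the origin of the lane coordinates to $z$.
We may renumber the agents and reverse the orientation of individual lanes.
We first define lane positions $Y_i(s)$ for $|s|\leq2\tau$, where $\tau>0$ is a small rational number.
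Agents $4,\dots,k$ remain at $Y_i=0$.
The number $\delta$ is chosen last and is much smaller than $\tau$.

\emph{Face.}
Arrange that $\partial_1\phi$, $\partial_2\phi$, and $\partial_3\phi$ are positive at the origin, and omit the other coordinates.
By the implicit function theorem, near the origin
\[
\phi(0,y_2,y_3)\geq0\iff y_2\geq g(y_3),
\]
where $g$ is smooth and semialgebraic, $g(0)=0$, and $g'(0)<0$.
Set
\[
Y_1(s)=J|s|,\qquad Y_2(s)=-s,\qquad
Y_3(s)=\begin{cases}-s&\text{for (a)},\\ g^{-1}(h(-s))&\text{for (b)}.\end{cases}
\]
Here $J$ is an integer so large that $J\,\partial_1\phi>\partial_2\phi+|Y_3'|\,\partial_3\phi$ near the origin.
Along the delayed motion with $t\in[-\tau,\tau]$, the value of $\phi$ then strictly decreases until $t=x_1$ and strictly increases afterwards.
Its minimum is $\phi(0,\xi_2,Y_3(-\xi_3))$.
So there is no conflict during $[-\tau,\tau]$ exactly when $\xi_2\geq g(Y_3(-\xi_3))$.
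This reads $\xi_2\geq g(\xi_3)$ in case (a) and $\xi_2\geq h(\xi_3)$ in case (b).

\emph{Wedge.}
With agents $4,\dots,k$ held at $0$, we can arrange that
\[
\ell_1=y_2-\alpha y_1,\qquad\ell_2=y_3-y_1,\qquad\alpha\in\{-1,0,1\}.
\]
Here $\alpha=\pm1$ if the two functionals share an agent, which we name agent~$1$.
If they do not, then $\ell_1=y_2-y_4$ and $\alpha=0$.
Let $\mu=2/(2-\alpha)$, and define the motions by
\[
Y_1(s)=s,\qquad Y_2(s)=2s,\qquad Y_3\bigl(\mu h(\xi)-\xi\bigr)=\mu h(\xi).
\]
The map $\xi\mapsto\mu h(\xi)-\xi$ has derivative $-\mu-1$ at $0$.
So $Y_3$ is well defined, smooth, and semialgebraic near $0$, with $Y_3'(0)=\mu/(\mu+1)<1$.

Put $s=t-x_1$.
Along the delayed motion,
\[
\ell_1=(2-\alpha)(s-\mu\xi_2),\qquad\ell_2=Y_3(s-\xi_3)-s .
\]
The first expression increases and vanishes at $s=\mu\xi_2$.
The second decreases and vanishes at $s=\mu h(\xi_3)$.
The motion is thus in $\interior W$ exactly when $\mu h(\xi_3)<s<\mu\xi_2$.
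If this interval is empty, there is no conflict, because $V\cap B\subseteq\interior W$.
Otherwise the motion enters $\interior W$ through a point of $\partial W\setminus L$, and so enters $V$.
Hence there is no conflict during $[-\tau,\tau]$ exactly when $\xi_2\leq h(\xi_3)$.
For $h(\xi)=-\xi$ all three motions are linear, and time reversal gives (a) with $g(\xi)=-\xi$.

\emph{Approach and departure.}
In both cases, the undelayed motion lies in $\Omega$ for $0<|s|\leq2\tau$.
Extend it from $s=2\tau$ along a polygonal path in $\Omega$ to a point so close to $C$ that its configuration is free.
Continue along a polygonal path of free configurations to a rational spread configuration.
Do the same backwards from $s=-2\tau$.
These paths lie in open sets, so their new vertices and their break times can be chosen rational.

The undelayed motion for $|t|\geq\tau$ is covered by two kinds of compact pieces.
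On the first kind, the agents are on their lanes, with a margin in time, and their lane coordinates lie in the open set $\Omega$.
On the second kind, their configuration lies in the open set of free configurations.
By uniform continuity, sufficiently small delays create no conflict on either kind.
\end{proof}

\subsection{Non-termination}
\label{sec:Nontermination}

A gadget defines an instance as follows.
Put $c=\delta/3$.
Each agent has its own start and goal vertex, joined by a single move action of duration $2T+1$.
The motion function is $s\mapsto\gamma_1(s-T-c)$ for agent~$1$, and $s\mapsto\gamma_i(s-T)$ for $i\geq2$.
A plan is then just a departure time $x_i\geq0$, and the SOC is a constant plus $\sum_i x_i$.
If the gadget enforces $\xi_2\geq g(\xi_3)$, a vector $x\in[0,2c]^k$ is a solution exactly when
\begin{equation}
\label{eq:instance}
x_2-x_1-c\ \geq\ g(x_3-x_1-c).
\end{equation}

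\begin{theorem}[Non-termination]
\label{thm:nontermination}
Every higher-order conflict model of order $k$ has a solvable instance with $k$ agents, each with a single piecewise linear move action, on which no CCBS-like search terminates.
\end{theorem}

\begin{proof}
Use the gadget from Lemma~\ref{lem:gadget}(a).
The vector $(0,c,c,0,\dots,0)$ satisfies~\eqref{eq:instance}, while the zero vector does not.
By compactness, an optimal solution $x^*$ exists and lies in $[0,2c]^k$.
Lowering $x_1$, or any $x_i$ with $i\geq4$, preserves~\eqref{eq:instance}, so these coordinates of $x^*$ are zero.
Equality holds in~\eqref{eq:instance}, since otherwise a positive one of $x_2^*,x_3^*$ could be lowered.
Thus $x_2^*=G(x_3^*)$, where $G(u)=c+g(u-c)$ is continuous and strictly decreasing with $G(c)=c$.

Let $u\neq x_3^*$ tend to $x_3^*$ from the side on which $c$ lies, or from either side if $x_3^*=c$.
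The vectors $(0,G(u),u,0,\dots,0)$ then lie in $[0,2c]^k$, are solutions, and converge to $x^*$.
Each has either $u<x_3^*$ or $G(u)<x_2^*$.
Lemma~\ref{lem:tradeoff} applies.
\end{proof}

A practical solver works to a tolerance and may stop before its lower bound reaches $\sigma^*$.
The next theorem bounds what this relaxation can save.

\begin{theorem}[Cost of a tolerance]
\label{thm:tolerance}
For every higher-order conflict model of order $k$, there is $c>0$ with the following property.
For every $m\geq1$ there is a solvable instance with $km$ agents such that, for all $\varepsilon>0$, every frontier of a CCBS-like search whose bounds are all at least $\sigma^*-\varepsilon$ has at least $(2cm/\varepsilon)^m$ nodes.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:gadget}(b) with $h(\xi)=-\xi$, so that~\eqref{eq:instance} becomes $x_2+x_3-2x_1\geq2c$.
Place $m$ copies of this instance far apart.
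Every $u\in[0,2c]^m$ gives an optimal solution, in which copy $j$ has $x_2=u_j$, $x_3=2c-u_j$, and all other departures at time $0$.

Suppose a node $N$ contains the solutions for a nonempty set $Z$ of vectors $u$.
Let $\omega_1,\dots,\omega_m$ be the side lengths of the bounding box of $Z$.
Taking each agent's infimum over $Z$ gives $\LB(N)\leq\sigma^*-\sum_j\omega_j$.
If $\LB(N)\geq\sigma^*-\varepsilon$, the box therefore has volume at most $(\varepsilon/m)^m$.
The boxes of the frontier nodes cover $[0,2c]^m$, which proves the claim.
\end{proof}

\subsection{Computational Complexity}
\label{sec:Complexity}

Exact solvers for higher-order models do exist outside Definition~\ref{def:search}.
For fixed trajectories, the conflict-free departure times form a closed semialgebraic set, over which one can optimize by quantifier elimination.
It then suffices to list joint trajectories until their cost without waiting exceeds that of the best solution found.
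We now show that any exact solver must be able to handle general polynomial systems.

The class \ER consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution.
It contains NP, and the inclusion is believed to be strict.
Our decision problem is defined for a fixed conflict model and a fixed integer $\beta$.
Its input is an instance and a rational threshold $\theta$, and it asks for a solution with objective value at most $\theta$.
Move durations are at least $1$ and $\lceil\theta\rceil$ is also given in unary, so plans have polynomially many moves.
Each motion function is given as a list of pieces.
The graph of each piece is a Boolean combination of at most $\beta$ rational polynomial inequalities of degree at most $\beta$.

For a pairwise model, this problem has purely discrete certificates.
One guesses the trajectories and one violated inequality from each system in Lemma~\ref{lem:difference}.
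The Bellman--Ford algorithm then finds the earliest consistent departure times, if any exist.
The problem is thus in NP relative to an oracle that compares sums of algebraic numbers of bounded degree.

\begin{theorem}[\ER-completeness]
\label{thm:complexity}
For every higher-order conflict model and every sufficiently large $\beta$, the decision problem is \ER-complete, both for SOC and for makespan.
Hardness holds even when each agent has only one move action available.
\end{theorem}

\begin{proof}
\emph{Membership.}
A problem is in \ER if real-valued certificates for it can be verified in polynomial time on a real RAM~\cite{EHM}.
The certificate lists the trajectories, the move durations, and the departure times.
Conflicts involve boundedly many agents.
There are thus polynomially many ways to choose such a group of agents together with one piece or wait for each.
For every choice, the absence of a conflict is a first-order condition of bounded size on the times and the input coefficients.
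Only finitely many such formulas occur, so their quantifiers can be eliminated in advance.
The durations are checked in the same way, and the remaining checks are linear.

\emph{Hardness, Step 1: equations.}
The problem ETR-INV asks whether a system of equations of the forms $X=1$, $X+Y=Z$, and $XY=1$ has a solution with all variables in $[1/2,2]$.
It is \ER-complete~\cite[Theorem~7]{AAM}.
Replace each $XY=1$ by $(X+Y)^2=X^2+Y^2+2$.
Replace each range condition by $2X-1=A^2$ and $2-X=B^2$, with new variables $A$ and $B$.
Naming the intermediate terms gives a system $\Phi$ with equations of the forms $X=1$, $X+Y=Z$, and $Y=X^2$.
It has a real solution exactly when the ETR-INV instance is positive, and then it has one with all absolute values at most $16$.

\emph{Step 2: relations among three delays.}
We scale the variables into a small range, as in~\cite{AAM,MS}.
Let $\eta=2^{-r}\leq1/16$, where $r$ is chosen below.
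Multiplying all variables by $\eta$ gives equations of the forms $u=\eta$, $u+v=z$, and $\eta v=u^2$.
Introduce a reference variable $o$, for now fixed to $0$.
We rewrite the system using three kinds of equations, each on three distinct variables:
\[
\textnormal{(M)}\ \ v+z-2u=0,\qquad
\textnormal{(C)}\ \ v+z-2(o+\eta)=0,\qquad
\textnormal{(Q)}\ \ v+z-2o=(z-o)^2 .
\]
\begin{itemize}
\item Equation (M) with $u=o$ negates a variable. Two negations copy it, so every occurrence of a variable can be given its own copy.
\item Equation (M) with $z=o$ halves a variable, and $r$ halvings multiply it by $\eta$.
\item The equation $u+v=z$ is equivalent to $u+v-2a=0$ and $z+o-2a=0$, with a new variable $a$.
\item Equation (C), with $z$ a copy of $v$, states $v=\eta$.
\item Equation (Q) with a new variable $v$, followed by an addition, produces a variable equal to $z^2$.
\end{itemize}
The resulting system $\Phi'$ has $O(r|\Phi|)$ variables and equations.
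If $\Phi$ is solvable, then $\Phi'$ has a solution with all absolute values at most $32\eta$.
Adding a constant to all variables, including $o$, preserves (M), (C), and (Q), so we may drop the requirement $o=0$.
Thus $\Phi'$ is solvable exactly when $\Phi$ is, and it then has a solution with all values in $[0,64\eta]$.

\emph{Step 3: the instance.}
Fix the four gadgets of Lemma~\ref{lem:gadget}(b) for $h(\xi)=-\xi$ and $h(\xi)=-\xi+\xi^2$, with a common $\delta$.
The first two together enforce (M), and the last two enforce (Q).
The first two enforce (C) when the motion of their first agent is postponed by $\eta$.
Create one agent for each variable of $\Phi'$, and $k-3$ helpers for the remaining roles.
Let $n$ be the total number of agents, and choose $r=O(\log|\Phi|)$ so that $64\eta n\leq\delta/2$.

All four gadgets take place in a fixed ball, which we call the stage.
Park the agents $3\rho$ apart along a ray far from the stage.
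We build a schedule that treats the inequalities in turn.
For each, the three agents concerned and the helpers move, one at a time, to the initial configuration of the gadget.
They perform the gadget and then return, one at a time.
At the end, the agents step sideways, one at a time, to goals $3\rho$ away from the ray.
Consecutive phases are separated by pauses of length~$2$.

A moving agent can keep a distance greater than $\rho$ from all others during a transfer.
Indeed, the closed $\rho$-balls around the agents on the stage and the $\rho$-neighborhood of the ray are disjoint, and their complement is connected.
The agent steps out from its parking place, follows a line parallel to the ray, and finishes along one of finitely many fixed rational polygonal routes.

Let $H$ be the length of the schedule.
Each agent receives a single move action of duration $H$, whose motion function is its part of the schedule.
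Every piece is either linear with rational data or a rational time shift of one of finitely many fixed pieces.
The instance is therefore computable in polynomial time and respects a fixed bound $\beta$.

Set $\theta=nH+\delta/2$ for SOC, or $\theta=H+\delta/2$ for makespan.
Meeting the threshold forces all departure times into $[0,\delta/2]$.
In this range the phases cannot overlap, the transfers are conflict-free, and the parked agents take part in no conflict.
Every gadget sees delays in $[0,\delta]$, including the shift by $\eta$.
Departure times in this range therefore form a solution exactly when those of the variable agents satisfy $\Phi'$.
Conversely, a solution of $\Phi'$ in $[0,64\eta]$, with the helpers departing at time $0$, meets both thresholds.
\end{proof}

\subsection{Exactness and Solution Completeness}
\label{sec:Final}

Combining the two halves gives the characterization announced in the introduction.

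\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
For a conflict model as in Definition~\ref{def:model}, instances with semialgebraic motion functions, and the SOC objective, the following are equivalent.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The model is pairwise.
\item Some computable CCBS-like search is exact and solution complete.
\item On every solvable instance in which each agent has a single piecewise linear move action, some CCBS-like search terminates.
\end{enumerate}
If these conditions fail, the lower bounds of Theorems~\ref{thm:tolerance} and~\ref{thm:complexity} hold.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:pairwise} shows that (i) implies (ii), and (ii) clearly implies (iii).
If (i) fails, the model is higher-order.
Then (iii) fails by Theorem~\ref{thm:nontermination}, and Theorems~\ref{thm:tolerance} and~\ref{thm:complexity} apply.
\end{proof}

\section{A Counterexample with Straight Edges}
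\label{sec:Example}

The gadgets above use motions with several legs because they must work for every model.
For a specific model, the obstruction can be much simpler.
Consider discs of diameter $1$ in the plane, and declare a conflict when an agent has two others at distance less than $5$.
Table~\ref{tab:example} gives three agents, each with one straight edge that it traverses at constant speed in $20$ time units.

\begin{table}[htbp]
\centering
\caption{A three-agent instance on which no CCBS-like search terminates.}
\label{tab:example}
\begin{tabular}{@{}cccc@{}}
\toprule
\textbf{Agent} & \textbf{Start} & \textbf{Goal} & \textbf{Speed}\\
\midrule
$1$ & $(0,0)$ & $(80,0)$ & $4$\\
$2$ & $(-26,3)$ & $(94,3)$ & $6$\\
$3$ & $(10,-3)$ & $(70,-3)$ & $3$\\
\bottomrule
\end{tabular}
\end{table}

No collision is possible, and agents $2$ and $3$ are always at least $6$ apart.
A conflict therefore occurs exactly when both are at horizontal distance less than $4$ from agent~$1$.
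Let the departure times satisfy $x\in[0,1]^3$.
Outside the interval $[1,20]$, agent~$2$ is at horizontal distance at least $8$ from agent~$1$.
Within it, all three agents are moving.
Agent~$2$ passes agent~$1$ at time $t_2$, and agent~$1$ passes agent~$3$ at time $t_3$, where
\[
t_2=13+3x_2-2x_1,\qquad t_3=10-3x_3+4x_1 .
\]
Agent~$1$ is near agent~$2$ when $|t-t_2|<2$, and near agent~$3$ when $|t-t_3|<4$.
A conflict is thus avoided exactly when $|t_2-t_3|\geq6$.
Since $t_2-t_3=3+3(x_2+x_3-2x_1)\geq-3$, this condition is
\[
x_2+x_3-2x_1\geq1 .
\]

Hence $\sigma^*=61$, and $(0,u,1-u)$ is optimal for every $u\in[0,1]$.
Agents $2$ and $3$ must share one unit of delay, and they may divide it in any proportion.
By Lemma~\ref{lem:tradeoff}, no CCBS-like search terminates.
The proof of Theorem~\ref{thm:tolerance} applies with $2c=1$.
With three copies of this instance, for a total of nine agents, raising the lower bound to within $10^{-3}$ of the optimum requires at least $2.7\times10^{10}$ nodes.

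\section{Conclusions}
\label{sec:Conclusions}

We asked whether the pairwise assumption behind exact \MAPFR solvers could be lifted by a better branching rule.
For identical convex agents without rotation, and open semialgebraic conflicts that are translation invariant and of finite range, it cannot be relaxed at all under the SOC objective.
Any conflict that is not already a collision defeats every CCBS-like search on some instance.
With semialgebraic motions, it also makes the bounded-horizon problem \ER-complete.
An exact and solution complete solver for such conflicts must therefore depart from Definition~\ref{def:search}, for instance by optimizing several departure times jointly or by using bounds that couple the agents.

Several cases remain open.
The non-termination results concern SOC and are not claimed for makespan.
Lemma~\ref{lem:lanes} uses convexity, so rotating and non-convex agents are not covered.
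The hardness proof uses motion functions of varying speed, and we do not know which higher-order models remain \ER-hard when all edges are straight and traversed at constant speed.

\end{document}
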